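# Private Objective Functions in Cloud-based Optimization: A Counterexample and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this work, we revisit the main theorem of Wang, Hale, Egerstedt and Dullerud, which asserts that rescaled copies of one Laplace variable, added to a public multiplier, keep the agents' objective functions $\varepsilon$-differentially private. The theorem is false as stated: in a one-agent example, three iterations reveal the objective function exactly. For linear objectives and one linear constraint, we give short proofs of three corrected statements. The original noise is private if the states are unconstrained and the noise is added before the multiplier is projected. The original algorithm, with arbitrary compact convex state sets, is private on a prescribed finite horizon if the Laplace variable is replaced by a suitable random vector. It is private on all horizons, with different noise that vanishes over time, if that noise may depend on the data. We also show that the original performance bound fails for compact state sets and small stepsizes, and we bound the loss of performance of each correction.**

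## I. Introduction

Many resource allocation problems are solved by a coordinator that broadcasts a price and collects the agents' responses. Because the price reacts to those responses, it carries information about what each agent is trying to achieve. Differential privacy [2] limits what an observer can learn from it.

Several ways of enforcing this limit are known. One perturbs the messages at every iteration and adds up the privacy losses [3], [4]. Independent, decaying message noise cannot protect a broad class of stable algorithms forever [5], which motivates perturbing the objective functions once instead [5], [6]. For linear mechanisms, Ren, Wang, Yuan and Shi [7] characterize when low-rank correlated noise suffices. In particular, its range must contain every direction in which the data can move the output.

Wang, Hale, Egerstedt and Dullerud [1] apply rank-one noise to a projected primal-dual algorithm. Their main result [1, Theorem 4] states that the multipliers are then $\varepsilon$-differentially private, and [1, Theorem 8] bounds the loss of performance. These statements are supported by an informal perturbation analysis, and we know of no later proof or correction.

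In this work, we show that the main theorem cannot be proved at its stated strength, because it is false (Theorem 1). The noise matches the size of the perturbation caused by the data, but a projection can change that perturbation's direction. We then prove privacy in three nearby settings, all with the linear objectives and single linear constraint of [1].

| Result | State sets | Horizon | Change from [1] |
|---|---|---|---|
| Theorem 2 | $\mathbb{R}^{n_i}$ | any | no state constraints; noise added before projecting |
| Theorem 5 | compact convex | prescribed, finite | scalar Laplace variable replaced by a vector |
| Theorem 6 | compact convex | any | data-dependent noise, possibly of nonzero mean |

The proof of Theorem 2 is a single substitution, which shows that all the multipliers are functions of one Laplace-perturbed number. It needs no impulse responses or asymptotics, and it is close in spirit to the sufficiency results of [7]. The other two proofs apply known ideas. Theorem 5 combines the noise distribution of Hardt and Talwar [8] and Steinke and Ullman [9] with the device of computing sensitivity while the public signals are held fixed, as in [3], [4]. Theorem 6 is objective perturbation [5], [6], rewritten as noise on the multiplier. All proofs are self-contained.

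Sections II and III describe the algorithm and the claims of [1]. Section IV contains the counterexample and the three privacy proofs. Section V treats performance, Section VI gives a numerical example, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $[u]_+=\max\{u,0\}$. The projection $\Pi_X$ onto a nonempty closed convex set is non-expansive. The distribution $\mathrm{Lap}(1/\varepsilon)$ has density $\frac{\varepsilon}{2}e^{-\varepsilon|u|}$. For sequences, $u_t\sim u'_t$ means $u_t/u'_t\to1$.

### B. Distributed Optimization

There are $N$ agents. Agent $i$ has a private objective $a_i^{\mathrm T}x_i$ and a state $x_i$ in a nonempty convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$, which is compact unless we say otherwise. The agents share the constraint $b^{\mathrm T}x=\sum_i b_i^{\mathrm T}x_i\le0$, where $b\neq0$. Let $\mathcal X=\prod_i\mathcal X_i$ and $l=\max_i\|b_i\|$. The parameters are

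$$\gamma_t=\gamma_1t^{-c_1},\qquad \alpha_t=\alpha_1t^{-c_2},\qquad \rho_t=1-\alpha_t\gamma_t,$$

where $\alpha_1,\gamma_1>0$, $c_1>c_2>0$ and $c_1+c_2<1$.

Starting from $x(0)\in\mathcal X$ and $\mu(0)\ge0$, Algorithm 2 of [1] computes

$$x_i(t)=\Pi_{\mathcal X_i}\big[\rho_tx_i(t-1)-\gamma_t(a_i+\mu(t-1)b_i)\big],\tag{1}$$

$$\mu(t)=\big[\rho_t\mu(t-1)+\gamma_tb^{\mathrm T}x(t-1)\big]_++v(t),\tag{2}$$

where $v(t)$ is the noise added by the cloud.

## III. Differential Privacy

### A. Differential Privacy with Metric

The observer sees $\mu^{(T)}=(\mu(1),\dots,\mu(T))$. Data $a,a'$ are *adjacent* if they differ for at most one agent. We put $d(a,a')=\sum_i\|a_i-a_i'\|$.

*Definition 1 ([1]):* The system is $(\varepsilon,\delta)$-differentially private if

$$\mathbb P_a[\mu^{(T)}\in\mathcal O]\le e^{\varepsilon d(a,a')}\,\mathbb P_{a'}[\mu^{(T)}\in\mathcal O]+\delta$$

for all initial conditions, adjacent $a,a'$ and measurable $\mathcal O$. It is $\varepsilon$-differentially private if this holds with $\delta=0$.

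Suppose that $\mu^{(T)}=\Psi(Z)$ for a measurable map $\Psi$ that does not depend on $a$, and that $Z$ has a density $p_a$ satisfying

$$p_a\le e^{\varepsilon d(a,a')}p_{a'}.\tag{3}$$

Integrating (3) over $\Psi^{-1}(\mathcal O)$ gives $\varepsilon$-differential privacy. This is the usual post-processing argument, and each of our privacy proofs consists of finding $Z$.

### B. Noise-adding Mechanism

Define

$$h_0=0,\qquad h_t=\rho_th_{t-1}+\gamma_t,\tag{4}$$

so that $h_t=\sum_{s=1}^t\gamma_s\prod_{k=s+1}^t\rho_k$. Mechanism 2 of [1], defined there as a sum over $s<t$, is the following.

*Mechanism A:* Draw one $w$ from $\mathrm{Lap}(1/\varepsilon)$ and set $v(t)=\gamma_th_{t-1}lw$.

The claim of [1, Theorem 4] is that Mechanism A makes (1), (2) $\varepsilon$-differentially private.

The expanded formula in [1, (24)] counts the last summand twice when $t\ge3$. To cover both readings, our negative results assume $\alpha_1\gamma_1\le1$ and allow any noise of the form

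$$v(t)=\sigma_tw,\qquad \sigma_1=0,\qquad\sigma_t\ge\gamma_th_{t-1}l,\tag{5}$$

with deterministic $\sigma_t$. In this case $\rho_t>0$ and $\sigma_t>0$ for $t\ge2$.

### C. Influence of Noise on Performance

*Definition 2 ([1]):* Let $\mu^0$ be the multiplier obtained with $v=0$. The loss of performance is $\Lambda=\sup_{x(0),\mu(0)}\mathrm{Var}[\mu(T)-\mu^0(T)]$.

The claim of [1, Theorem 8] is that, if $\alpha_1/\gamma_1\gg\|b\|^2$, then for large $T$

$$\Lambda\le\frac{2lT^{2c_2}}{\alpha_1^2\varepsilon^2}.\tag{6}$$

Both this condition and $\alpha_1\gamma_1\le1$ hold when $\gamma_1$ is small.

## IV. Differentially Private Noise-adding Mechanisms

### A. A Counterexample

We choose an agent whose state reaches the boundary at the second step. The third multiplier then reveals $w$, after which the second reveals the data.

*Theorem 1:* Let $N=n_1=1$, $\mathcal X=[-1,1]$, $b=1$ and $\alpha_1\gamma_1\le1$. With noise (5) and any $T\ge3$, the system (1), (2) is not $(\varepsilon',\delta)$-differentially private for any $\varepsilon'\geq 0$ and $\delta<1$.

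*Proof:* Since $h_2=\gamma_1+\gamma_2(1-\alpha_2\gamma_1)>\gamma_1$, the interval $J=[-1/\gamma_1,-1/h_2]$ has positive length. Take $x(0)=\mu(0)=0$ and $a\in J$. Then

$$\mu(1)=0,\qquad x(1)=-\gamma_1a\in(0,1],\qquad x(2)=\Pi_{\mathcal X}[-h_2a]=1.$$

Therefore

$$\mu(2)=-\gamma_1\gamma_2a+\sigma_2w,\qquad\mu(3)=[\rho_3\mu(2)+\gamma_3]_++\sigma_3w.\tag{7}$$

Eliminating $w$ gives

$$\gamma_1\gamma_2a=\frac{\sigma_2}{\sigma_3}\Big(\mu(3)-[\rho_3\mu(2)+\gamma_3]_+\Big)-\mu(2).\tag{8}$$

The set of observations satisfying (8) has probability $1$ under $a$, and probability $0$ under every other $a'\in J$. ∎

This example meets the assumptions of [1]: the state set is compact and convex, the functions are linear, and $x=-1$ is a Slater point. Hence [1, Theorem 4] is false.

### B. Unconstrained States

The noise of [1] does work if the states are not projected and (2) is replaced by

$$\mu(t)=\big[\rho_t\mu(t-1)+\gamma_tb^{\mathrm T}x(t-1)+v(t)\big]_+.\tag{9}$$

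*Theorem 2:* If $\mathcal X_i=\mathbb R^{n_i}$ for all $i$, then Mechanism A makes (1), (9) $\varepsilon$-differentially private for every $T\le\infty$.

*Proof:* Put $Z=b^{\mathrm T}a-lw$ and $s(t)=b^{\mathrm T}x(t)+h_tlw$. Then $s(0)=b^{\mathrm T}x(0)$, and (1), (4), (9) give

$$\begin{aligned}s(t)&=\rho_ts(t-1)-\gamma_t\big(Z+\|b\|^2\mu(t-1)\big),\\ \mu(t)&=[\rho_t\mu(t-1)+\gamma_ts(t-1)]_+.\end{aligned}$$

So the multipliers depend on $(a,w)$ only through $Z$. The density of $Z$ is $\frac{\varepsilon}{2l}e^{-\varepsilon|z-b^{\mathrm T}a|/l}$, which satisfies (3) because $|b^{\mathrm T}(a-a')|\le l\,d(a,a')$. ∎

Deleting $[\cdot]_+$ from this proof gives the same conclusion for the algorithm with no projections at all.

*Remark 3:* Neither of the two changes suffices alone. Take the example of Theorem 1.

- Use (9) but keep $\mathcal X=[-1,1]$. For $a\in J$, equations (7) and (8) still hold whenever $\mu(2),\mu(3)>0$, and both are positive if $w>0$. The event that they are positive and satisfy (8) has probability at least $1/2$ under $a$, and $0$ under every other $a'\in J$.
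- Use $\mathcal X=\mathbb R$ but keep (2). For $a>0$ we get $\mu(2)=\sigma_2w$ and
$$\mu(3)-(\sigma_3/\sigma_2)\mu(2)=[\rho_3\mu(2)-\gamma_3h_2a]_+.$$
The left side is positive with positive probability, and whenever it is, the observations determine $a$ among all positive values.

### C. Constrained States and a Finite Horizon

We return to the original system (1), (2). Let $H_0=0$, $H_t=|\rho_t|H_{t-1}+\gamma_t$ and

$$\Delta_t=\gamma_tH_{t-1}l.$$

If $\alpha_1\gamma_1\le1$, then $H_t=h_t$, so the $\Delta_t$ are exactly the coefficients of Mechanism A.

Given a real sequence $m$ with $m_0=\mu(0)$, run (1) with $m$ in place of $\mu$, and set

$$F_t(a;m)=[\rho_tm_{t-1}+\gamma_tb^{\mathrm T}x(t-1)]_+.$$

This depends on $m$ only through $m_0,\dots,m_{t-1}$, and (2) reads $\mu(t)=F_t(a;\mu)+v(t)$.

*Lemma 4:* For all $a,a'$ and $m$, we have $|F_t(a;m)-F_t(a';m)|\le\Delta_t\,d(a,a')$.

*Proof:* The two runs use the same multipliers, so non-expansiveness gives

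$$\|x_i(t)-x_i'(t)\|\le|\rho_t|\,\|x_i(t-1)-x_i'(t-1)\|+\gamma_t\|a_i-a_i'\|.$$

By induction, the left side is at most $H_t\|a_i-a_i'\|$. Apply this at time $t-1$, multiply by $\gamma_t\|b_i\|\le\gamma_tl$, and sum over $i$. ∎

*Mechanism B:* Given $2\le T<\infty$, draw $w=(w_2,\dots,w_T)$ with density proportional to $e^{-\varepsilon\|w\|_\infty}$. Set $v(1)=0$ and $v(t)=\Delta_tw_t$ for $t\geq2$.

This noise has mean zero, is independent of the data, and is generated by the cloud alone. For $T=2$ it is Mechanism A.

*Theorem 5:* Mechanism B makes (1), (2) $\varepsilon$-differentially private on the prescribed horizon $T$.

*Proof:* The value $m_1=\mu(1)$ is deterministic and independent of $a$. The run produces $Z=(\mu(2),\dots,\mu(T))=(m_2,\dots,m_T)$ exactly when $w=W^a(m)$, where

$$W_t^a(m)=\frac{m_t-F_t(a;m)}{\Delta_t},\qquad 2\le t\le T.$$

The numerators arise by replacing $m_t$ with $m_t-F_t(a;m)$ for $t=T,\dots,2$ in turn. Each replacement translates one coordinate by a function of the others, so it is a bijection preserving Lebesgue measure, by Fubini's theorem. Hence $Z$ has density $Ce^{-\varepsilon\|W^a(m)\|_\infty}$, with $C$ independent of $a$. Lemma 4 gives $\|W^a(m)-W^{a'}(m)\|_\infty\le d(a,a')$, and (3) follows. ∎

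### D. Constrained States and an Infinite Horizon

To keep a single draw that serves every horizon, we let the noise follow the projections.

*Mechanism C:* Draw independent $\xi_i\in\mathbb R^{n_i}$ once, with densities proportional to $e^{-\varepsilon\|\xi_i\|}$. Set

$$v(t)=F_t(a+\xi;\mu)-F_t(a;\mu).$$

This noise depends on the data and need not have mean zero. To compute it, either the cloud is trusted with $a$, or each agent reports a second state that it updates with $a_i+\xi_i$. While no projection is active in either copy, $v(t)=-\gamma_th_{t-1}b^{\mathrm T}\xi$, which has the same profile in time as Mechanism A.

*Theorem 6:* Mechanism C makes (1), (2) $\varepsilon$-differentially private for every $T\le\infty$. Moreover, $|v(t)|\le\Delta_t\sum_i\|\xi_i\|$.

*Proof:* We have $\mu(t)=F_t(a+\xi;\mu)$, so the multipliers are those of the noise-free algorithm with data $Z=a+\xi$. The density of $Z$ is a fixed multiple of $e^{-\varepsilon d(z,a)}$, which satisfies (3) by the triangle inequality. The bound on $v(t)$ is Lemma 4. ∎

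## V. Trade-off between Privacy and Performance

### A. Response to Perturbations

Let $r_t=(\rho_t^2+\gamma_t^2\|b\|^2)^{1/2}$, the rescaling factor of [1], and define $R_0=0$, $R_t=r_tR_{t-1}+\gamma_t$. The next lemma is a standard estimate of Chung's type [10].

*Lemma 7:* Each of $h_t$, $H_t$ and $R_t$ is asymptotic to $1/\alpha_t$.

*Proof:* Each satisfies $u_t=q_tu_{t-1}+\gamma_t$ with $1-q_t\sim\alpha_t\gamma_t$. For $R_t$, this uses $\gamma_t=o(\alpha_t)$. Put $\eta_t=1-q_t\alpha_t/\alpha_{t-1}$. Since $\alpha_t/\alpha_{t-1}=1+O(1/t)$ and $1/t=o(\alpha_t\gamma_t)$, we have $\eta_t\sim\alpha_t\gamma_t$. Thus $e_t=\alpha_tu_t-1$ satisfies $e_t=(1-\eta_t)e_{t-1}+o(\eta_t)$. For any $\theta>0$ and all large $t$, it follows that

$$\big[|e_t|-\theta\big]_+\le(1-\eta_t)\big[|e_{t-1}|-\theta\big]_+.$$

As $\sum_t\eta_t=\infty$, we get $\limsup|e_t|\le\theta$. ∎

In particular, $\Delta_t\sim(\gamma_1l/\alpha_1)t^{-(c_1-c_2)}$. So the noise of Mechanism C vanishes at least at the rate stated for Mechanism A in [1, Theorem 5].

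*Lemma 8:* Let the $\mathcal X_i$ be closed and convex. Run (1), (2) with data $a+\xi$ and noise satisfying $|v(t)|\le K\gamma_t$ for $t\leq T$. Let $\mu^0$ come from the noise-free run with data $a$ and the same initial condition. Then

$$|\mu(T)-\mu^0(T)|\le R_T(\|\xi\|+K).$$

*Proof:* Before projection, the update of $(x,\mu)$ has linear part $\rho_tI+\gamma_tS$, where $S(x,\mu)=(-\mu b,\,b^{\mathrm T}x)$. The map $S$ is skew-symmetric with norm $\|b\|$, so

$$\|(\rho_tI+\gamma_tS)z\|^2=\rho_t^2\|z\|^2+\gamma_t^2\|Sz\|^2\le r_t^2\|z\|^2.$$

The Euclidean distance $D_t$ between the two runs therefore satisfies $D_0=0$ and $D_t\le r_tD_{t-1}+\gamma_t(\|\xi\|+K)$. Induction completes the proof. ∎

### B. Loss of Performance

*Theorem 9:* Fix all parameters other than $T$. As $T\to\infty$,

$$\Lambda\le(1+o(1))\frac{T^{2c_2}}{\alpha_1^2\varepsilon^2}\times\begin{cases}2l^2/\|b\|^2&\text{in the setting of Theorem 2,}\\ l^2T^{2+2c_2}/\alpha_1^2&\text{in the setting of Theorem 5,}\\ \sum_in_i(n_i+1)&\text{in the setting of Theorem 6.}\end{cases}$$

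*Proof:* Suppose $u\in\mathbb R^k$ has density proportional to $e^{-\varepsilon\|u\|_*}$ for some norm $\|\cdot\|_*$. Then $\|u\|_*$ has density proportional to $y^{k-1}e^{-\varepsilon y}$, so $\mathbb E\|u\|_*^2=k(k+1)/\varepsilon^2$. We bound the variance by the second moment and apply Lemmas 7 and 8 as follows.

In Theorem 2, the multipliers depend only on $b^{\mathrm T}a-lw$. They therefore equal the noise-free multipliers for $a+\xi$ with $\xi=-lwb/\|b\|^2$. Take this $\xi$ and $K=0$.

In Theorem 5, take $\xi=0$ and $K=l\|w\|_\infty\max_{t<T}H_t$. Here $k=T-1$, and the maximum is asymptotic to $1/\alpha_T$.

In Theorem 6, the multipliers are the noise-free ones for $a+\xi$. Take this $\xi$ and $K=0$. ∎

The first case gives (6) whenever $l<\|b\|^2$, for instance when $l>1$. The third has the same dependence on $T$, $\alpha_1$ and $\varepsilon$ as (6), with a different constant. The second is much weaker. Like (6), these bounds concern only the multiplier and do not assert convergence of the states.

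In its original setting, (6) fails.

*Theorem 10:* Let $\mathcal X$ be compact and $\alpha_1\gamma_1\le1$. For every $a$, the system (1), (2) with noise (5) satisfies

$$\Lambda\ge(1-o(1))\frac{l^2T^{4c_2}}{16e\,\alpha_1^4\varepsilon^2}.$$

*Proof:* Take $\mu(0)=0$, and put $G=\max_{\mathcal X}|b^{\mathrm T}x|$ and $\lambda=l/\varepsilon$. If $w\le0$, induction gives $\mu(t)\le Gh_t$. If $w\ge1/\varepsilon$, then

$$\mu(t)\ge\rho_t\mu(t-1)+\gamma_t(\lambda h_{t-1}-G).\tag{10}$$

Squaring (4) and using $0\le\rho_t\le1$ gives $h_t^2\le\rho_th_{t-1}^2+2\gamma_th_{t-1}+\gamma_1\gamma_t$. Hence

$$\varphi_t=\tfrac\lambda2h_t^2-\big(G+\tfrac{\lambda\gamma_1}2\big)h_t$$

satisfies (10) with the inequality reversed, and $\varphi_0=0$. So $\mu(T)\ge\varphi_T$ when $w\ge1/\varepsilon$.

The two events have probabilities $1/2$ and $1/(2e)$. By Lemma 7, the values of $\mu(T)$ on them are separated by at least $\varphi_T-Gh_T\sim\lambda/(2\alpha_T^2)$. For an independent copy $\tilde\mu$ and large $T$,

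$$\mathrm{Var}[\mu(T)]=\tfrac12\mathbb E\big[(\mu(T)-\tilde\mu(T))^2\big]\ge\frac{(\varphi_T-Gh_T)^2}{4e}.$$

Since $\mu^0(T)$ is deterministic, the claim follows. ∎

## VI. Numerical Example

The simulation in [1] uses $\alpha_t=t^{-2/5}$ and $\gamma_t=0.01\,t^{-1/2}$. With these parameters, the one-agent problem of Theorem 1 has $h_2\approx0.017017$ and $J\approx[-100,-58.76]$. Mechanism A has $\sigma_2=\gamma_1\gamma_2\approx7.07\times10^{-5}$ and $\sigma_3\approx9.83\times10^{-5}$, and (8) becomes

$$\mu(3)=[\rho_3\mu(2)+\gamma_3]_++\frac{\sigma_3}{\sigma_2}\mu(2)+\sigma_3a.$$

The observations for $a=-60$ and $a=-61$ thus lie on two curves at constant vertical distance $\sigma_3$. The noise moves each observation along its own curve, so no choice of $\varepsilon$ hides the difference.

## VII. Conclusion

In this work, we showed that the privacy and performance theorems of [1] fail as stated. With unconstrained states and noise added before the projection, the proposed mechanism is a post-processing of one Laplace release, and its privacy follows from one substitution. With compact state sets, privacy is restored by data-independent noise on a prescribed finite horizon, or by vanishing data-dependent noise on all horizons. We have not determined whether vanishing, data-independent noise can protect all horizons for general compact state sets.
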